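# Minimax Regret of Contextual MDPs without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a contextual Markov decision process (CMDP, also called a block MDP), $X$ hidden states emit $Y$ observed contexts through an unknown mapping. For $A$ actions, $N$ steps and hidden diameter $D$, Azizzadenesheli, Lazaric and Anandkumar bound the regret by $\widetilde O(DX\sqrt{AN})$ plus a model-dependent constant. They assume ergodicity and invertible transition matrices. We remove both assumptions and obtain regret $\widetilde O(D\sqrt{(XA+Y)N})$, plus an additive term that involves no separation parameter. The number of contexts is thus multiplied by neither $X$ nor $A$. More precisely, with bias span $H$, the leading term is $\sqrt{HN\min\{YA,\ HXA+Y\min(X,D)\}}$. We prove a lower bound that matches it in every parameter, up to logarithms.

**Keywords:** Contextual Markov decision process, average reward, minimax regret, clustering.

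## 1 Introduction

A reinforcement learning (RL) agent pays for what it does not know about its environment, and regret measures this payment. In an unstructured environment, regret grows with the number of observation-action pairs. Often many observations describe the same underlying situation, and one would like to learn about that situation only once.

CMDPs formalize this structure. [Azizzadenesheli et al., 2016] ask whether an agent that does not know the mapping from contexts to hidden states can match one that does. They recover the mapping with a spectral method and charge its recovery to a constant. This constant depends on singular values of the model, and it diverges as hidden states become similar. Yet hidden states can be too similar to separate within $N$ steps and still call for different actions.

What does the unknown mapping cost when nothing guarantees that it can be recovered? We determine this cost, up to logarithmic factors, for all $N$ beyond a polynomial threshold.

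## 2 Summary of Results

Let $D$ and $D_Y$ be the diameters of the hidden and observed MDPs. Let $H\le D$ be the span of the optimal bias, rounded up to one if it is smaller. With $\eta^*$ the optimal average reward, define $Reg_N=N\eta^*-\sum_{t\le N}r_t$ and

$$\Phi:=\min\{YA,\ HXA+Y\min(X,D)\},\qquad \tau:=D_Y^4Y^2A .$$

**Theorem (Informal).** *An algorithm that knows none of $X,H,D,D_Y$ achieves, with high probability, in every CMDP of finite diameter,*

$$Reg_N\le\widetilde O\big(\sqrt{H\Phi N}+\tau\big)\le\widetilde O\big(D\sqrt{(XA+Y)N}+\tau\big).$$

*No algorithm improves the term $\sqrt{H\Phi N}$, even on ergodic CMDPs with invertible transition matrices.*

**Remark 1.** Without either assumption of [Azizzadenesheli et al., 2016], our leading term is at most of their order $DX\sqrt{AN}$ whenever $Y\le X^2A$. For a fixed model with invertible transitions and known $X$, the leading term can simultaneously be reduced to $\sqrt{HXAN}$ for every $Y$ (Corollary 1).

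**Remark 2.** The minimax rate is $\sqrt{HXAN}$ with a known mapping and $\sqrt{HYAN}$ without structure. For polylogarithmic $D$, our rate is $\sqrt{(XA+Y)N}$. The unknown mapping is then free, up to logarithms, exactly when $Y=\widetilde O(XA)$.

**Remark 3.** We do not claim that $\tau$ is optimal, or smaller than the additive terms known under separation. Like the constant of [Azizzadenesheli et al., 2016], it grows when some context is rarely emitted.

## 3 Related Literature

[Jedra et al., 2023] study recovery of the mapping in episodic block MDPs. Building on this, [van Vuren et al., 2025] obtain regret $\widetilde O(\sqrt N+Y)$, suppressing other parameters, under reachability and identifiability conditions. For an unknown mapping and two actions, [Kandemir and Çelikok, 2026] give an episodic lower bound growing as $\sqrt{YN}$.

To our knowledge, the best previous guarantee that is uniform over our class ignores the structure. It is the tabular rate $\widetilde O(\sqrt{HYAN})$ [Zhang and Ji, 2019, Boone and Zhang, 2024, Zamir et al., 2026].

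Closest in technique are the context-lumpable bandits of [Lee et al., 2023], in which contexts are i.i.d. They prove regret $\widetilde O(\sqrt{X^3(Y+A)N})$ against a lower bound of order $\sqrt{X(Y+A)N}$. See [Lu and Zhang, 2026] on optimal regret for that problem. From Lee et al. we take the idea of probing random context-action pairs at several accuracies, then testing suspicious actions on a whole cluster. Bandits have $H=1$ and $D\ge X$. Our result shows that the product $XY$ in their rate disappears when the diameter is small.

We also use the following ideas:

- clustering by both incoming and outgoing transitions [Misra et al., 2020];
- exponential-shift clustering [Miller et al., 2013];
- sampling of violated constraints [Clarkson, 1995];
- logarithmic-barrier exploration, with an induction comparing true and estimated regret [Agarwal et al., 2014];
- separating the request for samples from their collection [Tarbouriech et al., 2021, Al-Marjani et al., 2023].

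The lower bound adapts arguments of [Auer et al., 2002] and [Jaksch et al., 2010].

## 4 Preliminaries

Each of the $Y\ge2$ contexts $y$ belongs to one hidden state $x(y)$, which emits it with probability $q(y)>0$. With hidden transitions $f_T$, the observed kernel is

$$P(z|y,a)=f_T(x(z)\,|\,x(y),a)\,q(z).$$

Rewards lie in $[0,1]$, and their mean $r(y,a)$ depends on $y$ only through $x(y)$. The agent follows one trajectory, without resets.

The diameter of a kernel is the largest, over pairs of states, of the minimal expected travel time. We set $D=1$ if $X=1$.

**Assumption 1.** *The hidden MDP is communicating, that is, $D<\infty$.*

Then $D\le D_Y\le(D+1)/\min_yq(y)$, and $q(y)\ge1/D_Y$ for all $y$.

For a kernel $p$ and a function $u$ on contexts, $pu$ and $\mathrm{Var}_pu$ are the mean and variance of $u$ at the next context. Both are functions of $(y,a)$. Write $\mathrm{sp}(u)=\max u-\min u$. A distribution $d$ on pairs is *stationary* for $p$ if $\langle d,u-pu\rangle=0$ for all $u$. We write

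$$f\preceq_pf'\quad\text{if}\quad\langle d,f\rangle\le\langle d,f'\rangle\ \text{ for all stationary }d,$$

and omit the subscript when $p=P$.

For communicating $p$ and any reward $f$, the optimality equation $\eta+u=\max_a(f+pu)$ has a solution, and $\eta=\max_d\langle d,f\rangle$ [Puterman, 1994]. Hence $f\preceq_pf'$ if and only if $f\le f'+u-pu$ for some $u$.

Fix a solution $(\eta^*,h^*)$ for $(r,P)$, and set $H=\max\{1,\mathrm{sp}(h^*)\}$. The *slack* of $(\eta,h)$ is $b=\eta+h-r-Ph$. The slack $b^*$ of $(\eta^*,h^*)$ is nonnegative.

For distributions, let $\chi(p,p')=\sum_z(\sqrt{p(z)}-\sqrt{p'(z)})^2$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\log(2NYAD_Y/\delta)$.

We use one result from RL.

**Sampler** [Tarbouriech et al., 2021, Theorem 1]. *In an unknown communicating MDP with $Y$ states and unknown diameter $D_Y$, one can gather $n$ samples of every pair in $\widetilde O(nYAD_Y+D_Y^{3/2}Y^2A)$ steps with probability $1-\delta$. Here $\widetilde O$ also hides powers of $\log n$.*

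## 5 Communicating CMDPs

The agent first estimates $D_Y$. For $n=2,4,\dots$, it gathers $n$ samples of each pair, using the sampler at confidence $\delta/(16n)$. It stops when the empirical diameter $\widehat D$ satisfies $4\widehat D\varrho_n\le1$, where $\varrho_n^2=(Y+\log(16nYA/\delta))/n$. It then sets

$$\bar D=2\widehat D,\quad \iota=\lceil C_0\log(2NYA\bar D/\delta)\rceil,\quad\gamma=\iota^{-3},\quad\Gamma=4/\gamma,\quad S=40\bar D^2,\quad\Lambda=36S .$$

The absolute constant $C_0$ is chosen large relative to all the constants $C$.

### 5.1 Models and Exploration

The agent maintains a partition of the contexts into *cells*, a kernel $\widetilde P$, a pair $(\eta,h)$, and a cost function $g$. Both $\widetilde P(\cdot|y,a)$ and $g(y,a)$ depend on $y$ only through its cell. Cells need not agree with hidden states.

**Definition 1.** *The model is valid at level $\varepsilon\le1$ if:*

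1. $\varepsilon\le g\le20\bar D$ and $\mathrm{sp}(h)\le10\bar D$.
2. At every pair, $\chi(P,\widetilde P)\le\min(1,g)/\Lambda$, and $\widetilde P(z|\cdot)\le8\widetilde P(z'|\cdot)$ whenever $z,z'$ share a cell.
3. The slack $b$ of $(\eta,h)$ satisfies $|b-g|\preceq g/2$, and $\eta\le\eta^*+3\varepsilon$.

For nonzero $f\ge0$, let $\lambda$ be the largest number with $\lambda f\preceq_{\widetilde P}g$. The reward $\lambda f-g$ then has optimal gain zero under $\widetilde P$. Let $\pi[f]$ be a greedy policy for its optimality equation. We use three subroutines.

**Collect$(n)$.** The plan $n(y,a)$ has entries that are zero or at least one. Let $U$ be the set of pairs with fewer than $n(y,a)$ samples in the current epoch. While $U\ne\emptyset$, play $\pi[\mathbf 1_U/n]$.

**Design$(w)$.** Let $\mathcal B$ be the polytope of nonnegative functions $g+u-\widetilde Pu$ with $u$ constant on the current cells. Write $\underline\beta(c)=\min_a\beta(c,a)$. Given weights $w(c,a)\ge0$, return a maximizer $\beta_w\in\mathcal B$ of the concave function

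$$\sum_{c,a}w(c,a)\log\beta(c,a)+\sum_c|c|\log\underline\beta(c).$$

Unspecified weights are zero.

**Split$(\phi)$.** Each context of a cell has a signature vector $\phi(y)$. Draw independent $E_z\sim\mathrm{Exp}(1)$ for $z$ in the cell. Assign $y$ to the $z$ maximizing $E_z-2\iota\|\phi(y)-\phi(z)\|_\infty$. The nonempty groups become cells.

### 5.2 Learning Method

The algorithm has two integer parameters, $\widehat H$ and $K$. Put

$$R=\iota K,\qquad M=\min\{YA,\ K\widehat HA+Y\},\qquad L=\iota^{12}(\widehat H/\varepsilon+Y\bar D^4).$$

An epoch estimates $Q=r+Ph$, which depends on $y$ only through $x(y)$. Let $\widehat Q_m(y,a)$ be the mean of $r_t+h(y_{t+1})$ over the first $\lceil m\rceil$ visits to $(y,a)$ in the epoch. Define $V=1+\mathrm{Var}_{\widetilde P}h$ and $\omega(m)=\sqrt{\iota V/m}$. The arguments $(c,a)$ are suppressed when clear. Each sampling step below is one call to Collect.

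**Algorithm 1 (Estimate).** Set $\beta=g$ and declare all cells open. While a cell is open, perform the following *generation*.

1. *Medians.* Add Design$(w)$ to $\beta$, with $w=1$ on open cells. For each open $c$ and each $a$, draw $\iota$ independent uniform contexts of $c$, and collect $L/\beta$ samples of $a$ at each. Let $\mu(c,a)$ be a median of their values $\widehat Q_{L/\beta}$. Unmark all contexts, and let $\mathcal U$ be the set of open cells.

2. While $\mathcal U\ne\emptyset$, perform the following *round*, with $k=\lceil R/|\mathcal U|\rceil$.

   a. *Probe.* Add Design$(w)$ to $\beta$, with $w(c,a)=\min(k\widehat H,|c|)$ for $c\in\mathcal U$. An *item* is a triple $(y,a,s)$ with $y\in c\in\mathcal U$ and $s\in\{1,2,4,\dots\}$, $s\le8Y$. Its *mass* is $\nu=\widehat Hs/|c|$. Draw each item independently $\mathrm{Poisson}(k\nu)$ times. For each drawn item, collect $L/(s\beta)$ samples of $(y,a)$.

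   b. *Check.* An item is a *violation* if $y$ is unmarked and
   $$|\widehat Q_m(y,a)-\mu|>\omega(m)+\Gamma\omega(L/\beta)$$
   for some integer $m\in[\iota\bar D^2,\lceil L/(s\beta)\rceil]$. Remove from $\mathcal U$ each cell with at most $2k$ drawn violations, counted with multiplicity.

   c. *Test.* If fewer than half the cells were removed, select $R$ of all this round's drawn violations uniformly without replacement. Add Design$(w)$ to $\beta$, with $w(c,a)=|c|$ on the pairs $(c,a)$ that occur in the selection. For these pairs, collect $L/\beta$ samples at every $y\in c$. Mark $y$ if $|\widehat Q_{L/\beta}(y,a)-\mu|>(\Gamma-1)\omega(L/\beta)$.

3. Split each open cell. The signature has one coordinate $2\widehat Q_{L/\beta}(y,a)/(\Gamma\omega(L/\beta))$ for each test of that cell in this generation, with $\beta$ as it was in the test. Close each part that has no marked context, and set $\widehat Q=\mu$ on it.

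The transitions need only be estimated coarsely.

**Algorithm 2 (Refresh).** The input is a function $\zeta(c,a)\in(0,1]$. Set $\alpha=\sqrt{\zeta/(36Y\Lambda)}$.

1. Collect $\iota/(\gamma\alpha)^2$ samples of every pair. Let $\widehat P$ be the empirical kernel of the first $\lceil\iota/(\gamma\alpha)^2\rceil$ samples.
2. Split every cell. The signature of $y$ has, for all $(z,a)$, the coordinates
$$\sqrt{\widehat P(z|y,a)}\big/\alpha(y,a)\qquad\text{and}\qquad\log\Big(\sqrt{\widehat P(y|z,a)}+\alpha(z,a)\Big).$$
3. Pick $y_c$ in each new cell. Return $\widetilde P'(z|c,a)\propto\big(\sqrt{\widehat P(z|y_c,a)}+\alpha(c,a)\big)^2$.

### 5.3 The Complete Algorithm

**Algorithm 3.** For $\widehat H=1,2,4,\dots$, and within that for $K=1,2,4,\dots$, make $\iota$ *attempts* as follows. An attempt is abandoned as soon as it has more than $K$ cells or a generation needs more than $\iota$ rounds.

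*Initialization.* Starting from a single cell, run Refresh with $\zeta\equiv1$, using the sampler in place of Collect. Cut each resulting cell arbitrarily into cells of exactly $\widehat HA$ contexts and at most one smaller remainder. Set $\varepsilon=1$, $\eta=3$, $h\equiv0$ and $g\equiv3$.

*Epochs.* Repeat the following steps.

1. Pass to the next $\widehat H$, resetting $K$, unless
$$V+8Y(V-\widehat H^2)_+\preceq_{\widetilde P}\iota(\widehat H/\varepsilon+Y\bar D)\,g.\tag{1}$$
2. Play $\pi[1]$ for $\lceil\widehat HM/\varepsilon^2\rceil$ steps.
3. Run Estimate. Then run Refresh with $\zeta=\min\{1,(g+\beta_w)/\iota\}$, where $w(c,a)=|c|$.
4. Solve the optimality equation for the kernel $\widetilde P'$ and the reward $\tilde r=\widehat Q-\widetilde P'h$, obtaining $(\tilde\eta,h')$. Set
$$\eta'=\tilde\eta+\varepsilon/2,\qquad g'=\eta'+h'-\tilde r-\widetilde P'h'+\zeta .$$
Continue with $(\widetilde P',\eta',h',g')$ at level $\varepsilon/2$.

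The algorithm solves only linear and concave programs. It never enumerates mappings.

### 5.4 Guarantee on Regret

Lemmas 1 and 2 hold on the confidence events of Supplementary B.

**Lemma 1.** *If the model is valid, (1) holds and Estimate finishes, then $|\widehat Q-Q|\le1$ and $|\widehat Q-Q|\preceq(C/\iota)g$.*

**Lemma 2.** *The initial model is valid at level one. A completed epoch turns a valid model at level $\varepsilon$ into a valid model at level $\varepsilon/2$.*

**Lemma 3.** *Every cell of a valid model meets at most $64D$ hidden states.*

Lemma 3 explains the form of $\Phi$. After the initial cutting, cells and hidden states have about $X+\min(X,D)Y/(HA)$ nonempty intersections. Each requires design weight about $HA$.

**Theorem 1 (Regret Bound).** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 3 satisfies*

$$Reg_N\le\widetilde O\Big(\sqrt{HN\min\{YA,\ HXA+Y\min(X,D)\}}+D_Y^4Y^2A\Big).$$

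Let $\sigma=\min_{x\ne x'}\max_a\mathrm{TV}(f_T(\cdot|x,a),f_T(\cdot|x',a))$. It is positive if some transition matrix is invertible.

**Corollary 1.** *If $X\ge2$ is known, a variant of the algorithm satisfies Theorem 1 and also, without knowing $\sigma$,*

$$Reg_N\le\widetilde O\big(\sqrt{HXAN}+\tau+\sqrt{HYA}\,D_Y^{3/2}Y^2A/\sigma^2\big).$$

The variant uses $X$ to certify a clustering, as later versions of [Azizzadenesheli et al., 2016] do.

## 6 Lower Bound

In this section $X$, $H$ and $D$ are upper bounds that define a class of CMDPs.

**Theorem 2 (Lower Bound on Regret).** *There are absolute constants $c_0,C_1>0$ with the following property. Let $6\le X\le Y$, $A\ge4$, $H\ge2$, $D\ge16(H+\log_2X)$ and $N\ge C_1HD^2YA$. Every algorithm has*

$$\mathbb E\,Reg_N\ge c_0\sqrt{H\Phi N}$$

*on some CMDP with $Y$ contexts, $A$ actions, at most $X$ hidden states, span at most $H$, and diameter at most $D$. The CMDP can be chosen with uniform emissions and with positive, invertible transition matrices.*

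These instances have $D_Y\le2DY$. So Theorem 1 with $\delta=1/N$ matches Theorem 2 on this class once $N$ exceeds a polynomial in $D$, $Y$ and $A$.

## 7 Conclusion

We determined the leading term of the minimax regret in CMDPs without ergodicity, rank or separation conditions. Relative to a known mapping, the quantity $XA$ is replaced by $HXA+Y\min(X,D)$, capped at $YA$. It remains open to find the best additive term, and in particular to remove its dependence on $D_Y$.

## Supplementary

### A Auxiliary Bounds

**Lemma 4.**

*(a) Let $p$ have diameter at most $D'$. If $u\ge-G+pu$ at all pairs, with $G\ge0$, then $\mathrm{sp}(u)\le GD'$. If every row of $p'$ is within total variation $1/(2D')$ of the corresponding row of $p$, then $p'$ has diameter at most $2D'$.*

*(b) Let $p,p'$ be distributions, $\chi=\chi(p,p')$ and $f\ge0$. Then $\mathrm{TV}(p,p')\le\sqrt\chi$, and*

$$|pu-p'u|\le2\sqrt{\chi\mathrm{Var}_pu}+\chi\,\mathrm{sp}(u),\qquad p'f\le2pf+2\chi\max f .$$

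*In particular, $\mathrm{Var}_{p'}u\le2\mathrm{Var}_pu+2\chi\,\mathrm{sp}(u)^2$.*

*(c) Let $d$ be stationary for $P$, and let $b,b'$ be the slacks of $(\eta,h),(\eta',h')$. Then*

$$\langle d,\mathrm{Var}_P(h-h')\rangle\le2\,\mathrm{sp}(h-h')\langle d,|b|+|b'|\rangle,\qquad\langle d,\mathrm{Var}_Ph^*\rangle\le2H .$$

*Proof.* (a) For the first claim, sum the inequality along a fastest route from a minimizer of $u$ to a maximizer. For the second, let $v\in[0,D']$ be the optimal hitting time of a target. Outside the target, the optimal action gives $v=1+pv\ge\frac12+p'v$. So the hitting time under $p'$ is at most $2v$.

(b) The total variation bound is Cauchy–Schwarz. For the next bound, center $u$ at $pu$, write
$$p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2,$$
and apply Cauchy–Schwarz. The rest follows from $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$.

(c) Center $u$ so that $|u|\le\mathrm{sp}(u)/2$. Stationarity gives
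$$\langle d,\mathrm{Var}_Pu\rangle=\langle d,u^2-(Pu)^2\rangle\le\mathrm{sp}(u)\langle d,|u-Pu|\rangle .$$
The function $u-Pu$ has mean zero under $d$. For $u=h-h'$ it equals $b-b'$ minus its mean. For $u=h^*$ it is at least $-1$. □

In the rest of this section the model is valid. By Lemma 4, $\widetilde P$ has diameter at most $2\bar D$. So for $p\in\{P,\widetilde P\}$, the inequality $g+u-pu\ge0$ implies $\mathrm{sp}(u)\le S$.

For stationary $d$, condition 3 of Definition 1 places $\langle d,b\rangle=\eta-\langle d,r\rangle$ between $\frac12\langle d,g\rangle$ and $\frac32\langle d,g\rangle$. Hence, with $d^*$ an optimal stationary distribution,

$$\eta\ge\eta^*,\qquad b^*\preceq\tfrac32g,\qquad|b|\preceq\tfrac32g,\qquad\langle d^*,g\rangle\le6\varepsilon.\tag{2}$$

We use Freedman's inequality in the following form. Let $\xi_t$ be martingale differences bounded by $S'$, and fix $0<\lambda\le1/S'$. With probability $1-e^{-\iota}$, all partial sums satisfy $\sum\xi_t\le\lambda\sum\mathrm{Var}_t\xi_t+\iota/\lambda$.

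**Lemma 5 (Change of Kernel).**

*(a) For $f\ge0$, $f\preceq_{\widetilde P}g$ implies $f\preceq3g$, and $f\preceq g$ implies $f\preceq_{\widetilde P}3g$.*

*(b) Along consecutive steps, let $u_t$ be predictable functions of span at most $S'$ that change at most $J$ times. Let $p_t$ be predictable distributions, and put $\chi_t=\chi(p_t,P(\cdot|y_t,a_t))$. Suppose $f_t,f'_t\ge0$ and $f_t\le f'_t+u_t(y_t)-p_tu_t$. With probability $1-e^{-\iota}$, all partial sums satisfy*

$$\sum\Big(\frac{f_t}2+\frac{\mathrm{Var}_Pu_t(y_t,a_t)}{16S'}\Big)\le\sum(f'_t+9S'\chi_t)+S'(J+17\iota).$$

*Proof.* Shift $u$ into $[0,S']$ and let $\psi(v)=v-v^2/(4S')$. Its derivative lies in $[\frac12,1]$ on this interval. So if $f\le f'+u(y)-pu$ with $f,f'\ge0$, then $\psi(u(y))-\psi(pu)\ge f/2-f'$.

For another distribution $p'$, we have $p'\psi(u)=\psi(p'u)-\mathrm{Var}_{p'}u/(4S')$. Lemma 4(b) gives $|pu-p'u|\le\mathrm{Var}_{p'}u/(8S')+9S'\chi$. Together these yield

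$$\frac f2+\frac{\mathrm{Var}_{p'}u}{8S'}\le f'+\psi(u(y))-p'\psi(u)+9S'\chi.\tag{3}$$

For (a), take $S'=S$, use $9S\chi\le g/4$, and average (3) under a stationary distribution of the other kernel.

For (b), sum (3) with $p'=P$. The terms $\psi(u_t(y_t))-\psi(u_t(y_{t+1}))$ sum to at most $S'(J+1)$. Apply Freedman's inequality to the remaining terms with $\lambda=1/(16S')$, noting that $\psi$ does not increase variance. □

Define $\|n\|=\max\{\langle f,n\rangle:0\le f\preceq_{\widetilde P}g\}$. It is monotone, homogeneous and subadditive, and $\|1\|\le2SYA$.

**Lemma 6 (Cost of Playing).** *On the event of Lemma 5(b), a call to Collect$(n)$ has $\sum g(y_t,a_t)\le C\iota\|n\|+CS(YA+\iota)$. Playing $\pi[1]$ for $T$ steps has $\sum g(y_t,a_t)\le C(\varepsilon T+S\iota)$.*

*Proof.* At a pair played by $\pi[f]$, the optimality equation reads $g=\lambda f+\widetilde Pu-u$, with $\mathrm{sp}(u)\le S$. Apply Lemma 5(b) to $-u$ and use $9S\chi\le g/4$. This gives
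$$\tfrac14\sum g\le\sum\lambda f+S(J+17\iota).$$

In Collect, $J\le YA$ and $\lambda|U|=\langle\lambda f,n\rangle\le\|n\|$. A pair is played at most $2n(y,a)$ times while it is in $U$. So the pair that leaves when $|U|=j$ contributes at most $2\|n\|/j$ to $\sum\lambda f$. Sum over $j\le YA$.

For $f=1$, Lemma 5(a) and (2) give $\lambda\le18\varepsilon$. □

**Lemma 7 (Design).** *Every $\beta\in\mathcal B$ satisfies $\beta\le2S$ and $\beta\preceq3g$. Suppose that for all cells $c$, actions $a$ and contexts $y\in c$,*

$$\sum_{z\in c}n(z,a)\le\frac{w(c,a)}{\beta_w(c,a)},\qquad\sum_{a'}n(y,a')\le\frac1{|c|}\sum_{a'}\frac{w(c,a')}{\beta_w(c,a')}+\frac1{\underline\beta_w(c)}.\tag{4}$$

*Then $\|n\|\le9W$, where $W=Y+\sum_{c,a}w(c,a)$.*

*Proof.* The first claim follows from the span bound and Lemma 5(a). Differentiating the objective from $\beta_w$ toward any $\beta\in\mathcal B$, and using concavity of the minimum, gives

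$$\sum_{c,a}w\beta/\beta_w+\sum_c|c|\,\underline\beta/\underline\beta_w\le W.\tag{5}$$

Let $0\le f\le g+u-\widetilde Pu$. Write $u=\theta+\xi$, where $\theta$ is the minimum of $u$ on each cell. Let $\bar\xi$ be the cell average of $\xi\ge0$, and put $\beta_1=g+\theta-\widetilde P\theta$.

Evaluating at a minimizing context shows $\beta_1\ge\widetilde P\xi$. Condition 2 of Definition 1 gives $\widetilde P\xi\ge\widetilde P\bar\xi/8$. Hence both $\beta_1$ and $\beta_2=\beta_1+(\bar\xi-\widetilde P\bar\xi)/8$ lie in $\mathcal B$, and $\bar\xi\le8\underline\beta_2$.

Now $f\le\beta_1+\xi$. By (4) and (5), $\langle\beta_1,n\rangle\le W$ and $\langle\xi,n\rangle\le8W$. □

The next lemma is a standard property of exponential shifts.

**Lemma 8 (Split).** *If all $E_z\le\iota$, every part has signature diameter at most one. A set of signature diameter at most $\gamma$ meets at most $e^{4\iota\gamma}$ parts in expectation.*

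*Proof.* Comparing the center of $y$ with $z=y$ shows that their signatures are within $1/2$.

Fix $y_0$ in the set, and let $Z_z$ be the score of $z$ for $y_0$. A center used by the set satisfies $Z_z\ge\max_{z'\ne z}Z_{z'}-4\iota\gamma$. Conditionally on the other shifts, this has at most $e^{4\iota\gamma}$ times the probability that $Z_z$ is the largest score. Sum over $z$. □

### B Failing Confidence

By Hoeffding's inequality and a union bound over sets of contexts, with probability $1-\delta/4$ all preliminary calls to the sampler succeed and all empirical rows have total variation error at most $\varrho_n$. Lemma 4(a), applied in both directions, then gives $D_Y\le\bar D\le4D_Y$. It also shows that the preliminary stage stops once $\varrho_n\le1/(8D_Y)$. This takes $\widetilde O(\tau)$ steps.

An *atom* is a class of contexts with the same hidden state and the same value of $\lfloor\log(1/q(y))/\gamma\rfloor$. Each hidden state contains at most $\iota^4$ atoms. A *piece* is a nonempty intersection of an atom and a cell.

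For each epoch or initialization, give every pair a fresh i.i.d. list of outcomes, which its successive visits read in order. The lists define $\widehat Q_m$, and hence the violations, even for undrawn items. Given the lists, the results of Algorithms 1 and 2 depend only on their own random draws, and these are independent of the lists.

For the analysis, let an attempt that is not abandoned run for $\lceil\log_2N\rceil+1$ epochs, which carries it past time $N$. We require the following events.

- **(E1)** $|\widehat Q_m-Q|\le\omega(m)$ for integers $\iota\bar D^2\le m\le\lceil L/\varepsilon\rceil$. In Refresh, $|\sqrt{\widehat P}-\sqrt P|\le\gamma\alpha/4$ entrywise. Both follow from Bernstein's inequality. For the first, samples have range at most $11\bar D$, and variance at most $4V$ by Lemma 4(b).

- **(E2)** At least a quarter of $c$ has $Q\le\mu+\omega(L/\beta)$, and at least a quarter has $Q\ge\mu-\omega(L/\beta)$, with $\beta$ as in the median step. Given (E1), this holds if fewer than half the draws fall strictly below the lower quartile, and fewer than half fall strictly above the upper one. Apply Hoeffding's inequality.

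- **(E3)** Each plan in Estimate, divided by $3\iota L$, satisfies (4) for the weights of its step. This is deterministic when $w=|c|$. Otherwise, use $\beta\ge\beta_w$ and Chernoff's bound: a sum of independent variables in $[0,v]$ exceeds twice its mean plus $\iota v$ with probability at most $e^{-\iota}$. A pair's expected request is at most $\iota Lw/(|c|\beta)$, and each individual request is at most $L/\beta$.

- **(E4)** Let $\Psi_c$ be the total mass of the violations in $c$. The check removes $c$ if $\Psi_c\le1$ and keeps it if $\Psi_c>4$. Indeed, its count is $\mathrm{Poisson}(k\Psi_c)$ with $k\ge\iota$.

- **(E5)** All shifts satisfy $E_z\le\iota$, the initial calls to the sampler succeed (run at confidence $e^{-\iota}$), and the martingale bounds used in Supplementary F hold.

Two further events, (E6) and (E7), appear in Supplementary E. As long as no earlier event has failed, each individual requirement fails with probability at most $2e^{-\iota/C}$. Their number is polynomial in $N,Y,A,\bar D,\iota$. For large $C_0$, the total failure probability is therefore at most $\delta/2$. We work on these events from now on.

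For a valid model, Lemma 4(b) gives
$$V\le2+4\mathrm{Var}_Ph^*+4\mathrm{Var}_P(h-h^*),\qquad2+4\mathrm{Var}_Ph^*\le3H^2 .$$
If $\widehat H\ge2H$, then Lemma 4(c) and (2) show that the left side of (1) is $\preceq C(H/\varepsilon+Y\bar D)g$. By Lemma 5(a), (1) holds. Thus $\widehat H\le4H$ throughout.

### C Proof of Lemma 1

**Generations.** Suppose a part contains a context marked by a test of width $\omega$. Say that $\widehat Q_{L/\beta}-\mu>(\Gamma-1)\omega$ there; the other sign is symmetric. By Lemma 8 and (E1), every context of the part has
$$Q-\mu>(\Gamma/2-2)\omega\ge\omega .$$
Since $\beta$ only increases, (E2) shows that the part contains at most three quarters of its cell. So there are at most $1+\log_{4/3}Y\le\iota$ generations.

There are therefore at most $3\iota^2$ designs. By Lemma 7, the final $\beta$ satisfies $\beta\le C\iota^2\bar D^2$ and $\beta\preceq C\iota^2g$. In particular $L/(s\beta)\ge\iota\bar D^2$ throughout, so (E1) applies to all sample sizes used.

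**Error at one context.** Consider the generation in which $y$ is closed, and the round in which its cell $c$ left $\mathcal U$. Then $\Psi_c\le4$ by (E4).

Let $s(y)$ be the smallest scale at which $y$ has no violation for any action. It exists, because an item of the largest scale has mass greater than four. By (E1), for all $a$,

$$|\widehat Q-Q|(y,a)\le2\omega\big(L/(s(y)\beta)\big)+\Gamma\omega(L/\beta)\le2\Gamma\sqrt{\iota V\beta s(y)/L}.\tag{6}$$

We may replace $\beta$ here by its final value. Since $V\le C\bar D^2$ and $s\le8Y$, the right side is at most $C/\iota\le1$.

**Average error.** If $s(y)>1$, then $y$ has a violation at scale $s(y)/2$. Summing over the contexts of $c$ closed in this generation gives
$$\sum_y(s(y)-1)\le8|c|/\widehat H .$$
Also $\widetilde P(y|\cdot)\le8\widetilde P(c|\cdot)/|c|$. Summing over cells and generations yields $\widetilde P(s-1)\le64\iota/\widehat H$.

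Let $d$ be stationary for $P$, and put $G=\langle d,g\rangle\ge\varepsilon$. By Lemma 4(b),
$$\langle d,s-1\rangle=\langle d,P(s-1)\rangle\le128\iota/\widehat H+16YG/\Lambda .$$
Moreover,
$$Vs\le V+8Y(V-\widehat H^2)_++\widehat H^2(s-1).$$
Using (1), Lemma 5(a) and $\widehat H\le4\bar D$, we get $\langle d,Vs\rangle\le C\iota(\widehat H/\varepsilon+Y\bar D)G$. Cauchy–Schwarz in (6) now gives

$$\langle d,|\widehat Q-Q|\rangle\le C\Gamma\iota^2\sqrt{(\widehat H/\varepsilon+Y\bar D)/L}\;G\le CG/\iota .\qquad\square$$

### D Proofs of Lemmas 2 and 3

**The new kernel.** By Lemma 8, signatures in a new cell differ by at most one. The logarithmic coordinates give $\widetilde P'(z|\cdot)\le e^2\widetilde P'(z'|\cdot)$ for $z,z'$ in one cell, and $e^2<8$.

The other coordinates and (E1) show that $\sqrt{\widehat P(\cdot|y_c,a)}+\alpha$ is within $3\alpha\sqrt Y$, in Euclidean norm, of the unit vector $\sqrt{P(\cdot|y,a)}$, for every $y\in c$. Normalization at most doubles this distance. Hence

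$$\chi(P,\widetilde P')\le36Y\alpha^2=\zeta/\Lambda.\tag{7}$$

This proves condition 2 at initialization, and cutting cells preserves it. Conditions 1 and 3 hold there because $|b-g|=r\le1$ and $g=3$.

**The update.** Lemma 1 and (7) give $\tilde r\in[-2,3]$. The kernel $\widetilde P'$ has diameter at most $2\bar D$. Therefore $\mathrm{sp}(h')\le10\bar D$ and $\varepsilon/2+\zeta\le g'\le20\bar D$. The optimality equation makes $h'$, and hence $g'$, constant on cells. Conditions 1 and 2 follow.

The slack $b'$ of $(\eta',h')$ satisfies
$$b'-g'=(\widehat Q-Q)+(\widetilde P'-P)(h'-h)-\zeta .$$
For $d$ stationary under $P$, write $G=\langle d,g\rangle$, $G'=\langle d,g'\rangle$ and $E=\langle d,|b'-g'|\rangle$. Lemma 7 gives $\langle d,\zeta\rangle\le4G/\iota$. Lemma 1, Lemma 4(b,c), (2) and (7) then give

$$E\le\frac{CG}\iota+2\sqrt{\frac{4G}{\iota\Lambda}\cdot40\bar D\Big(\frac32G+G'+E\Big)}\le\frac C{\sqrt\iota}(G+G'+E).$$

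For large $C_0$, this implies $E\le(G+G')/100$.

At $d^*$ we have $G\le6\varepsilon\le12G'$. So $\eta'-\eta^*=\langle d^*,b'\rangle\ge G'-E>0$, and hence $\eta-\eta'\le3\varepsilon$. For every stationary $d$ it follows that
$$G\le2\langle d,b\rangle=2(\eta-\eta')+2\langle d,b'\rangle\le14G'+2E .$$
Thus $G\le15G'$ and $E\le G'/2$.

Finally, let $d$ be stationary under $P$ for a policy that is greedy in step 4. On its support, $g'=\varepsilon/2+\zeta$. Then $G'\le\varepsilon/2+60G'/\iota$, so $G'\le\varepsilon$. Consequently $\eta'-\eta^*\le\langle d,b'\rangle\le3\varepsilon/2$. This proves Lemma 2. □

**Proof of Lemma 3.** Choose contexts $z_1,\dots,z_j$ of the cell from distinct hidden states, with $q(z_1)$ the largest emission probability. Some pair enters $x(z_1)$ with probability at least $1/D$, since otherwise its hitting time would exceed $D$. At that pair, Lemma 4(b) and condition 2 give, for every $i$,

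$$q(z_1)/D\le P(z_1|\cdot)\le32P(z_i|\cdot)+34/\Lambda\le32\,q(z_1)f_T(x(z_i)|\cdot)+34/\Lambda .$$

Since $34/\Lambda\le1/(2\bar D^2)\le q(z_1)/(2D)$, we get $f_T(x(z_i)|\cdot)\ge1/(64D)$. These probabilities sum to at most one. □

### E Clustering Rate

**Number of rounds.** Suppose there are at most $K$ pieces. We show that the round limit is not reached.

Within a generation, $\beta$ and the marked set only grow, so the set of violations only shrinks. Fix a round, and condition on the lists and all earlier draws. Given that at least $R$ violations are drawn, $R$ of them selected uniformly are i.i.d. with law proportional to $\nu$. If fewer than half the cells are removed, more than $k|\mathcal U|\ge R$ violations have been drawn.

For a set $\mathcal J$ of pieces and $\beta'\in\mathcal B$, let $F(\mathcal J,\beta')$ consist of the violations $(y,a,s)$ such that $y$ lies in a piece of $\mathcal J$ and
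$$|Q(y,a)-\mu|>\Gamma\omega\big(L/(\beta+\beta')\big).$$
This inequality is a threshold condition on $\beta'(y,a)$, an affine function of at most $K$ variables. By Sauer's lemma there are at most $2^K(YA+1)^K$ distinct sets $F$.

Let **(E6)** be the event that the selection meets every such set that carries more than half the violation mass. It fails with probability at most $2^K(YA+1)^K2^{-R}\le2^{-\iota/2}$.

Now take $\beta'$ to be the design of the test step, and $\mathcal J$ the pieces that still contain an unmarked context afterwards. No selected violation lies in $F(\mathcal J,\beta')$. Otherwise, as $Q$ is constant on pieces, (E1) would have caused its whole piece to be marked. On the other hand, by (E1) every later violation lies in $F(\mathcal J,\beta')$. Thus the violation mass is at least halved.

Every round therefore halves either $|\mathcal U|$ or the violation mass. The mass starts below $16Y^2A\widehat H$, and all cells are removed once it is at most one. So $\iota$ rounds suffice.

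**Number of pieces.** In every call to Split, each piece has signature diameter at most $\gamma$.

- In Estimate, (E1) bounds the diameter by $4/\Gamma=\gamma$.
- In Refresh, estimation error contributes at most $\gamma/2$. Emission probabilities in an atom differ by a factor of at most $e^\gamma$, which contributes at most $\gamma/2$ more to the logarithmic coordinates.

An attempt makes at most $\iota^2$ passes of Split over its cells. By Lemma 8, each pass multiplies the conditional expected number of pieces by at most $e^{4/\iota^2}$. Here the count is stopped if a confidence event fails.

The initial cutting creates at most $Y/(\widehat HA)$ cells of full size. By Lemma 3, each contains at most $\iota^4\min(X,64D)$ pieces. The remainders contain no more pieces than existed before the cutting. So the expected final count is at most $K^*/4$, where

$$K^*=4e^4\iota^4\Big(X+\frac{Y\min(X,64D)}{\widehat HA}\Big).$$

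By Markov's inequality, an attempt with $K\ge K^*$ exceeds $K$ pieces with conditional probability at most $1/4$. Let **(E7)** be the event that this does not happen in all $\iota$ attempts with the first such $K$. It fails with probability at most $4^{-\iota}$.

An attempt with at most $K$ pieces is not abandoned. Hence $K\le2K^*$ throughout, there are at most $\iota^3$ attempts, and

$$\widehat HM=\widetilde O(H\Phi).\tag{8}$$

### F Overall Regret

**Proof of Theorem 1.** Cells have at most $\widehat HA$ contexts, and $k|\mathcal U|\le2R$. So every design in Estimate has total weight at most $\min\{YA,2R\widehat HA\}$. By (E3) and Lemma 7, each of its plans has norm $\widetilde O(LM)$.

The plan in Refresh is at most $36\iota^7Y\Lambda(1+\iota/\beta_w)$. By Lemma 7 and $\|1\|\le2SYA$, its norm is $\widetilde O(\tau)$. Lemma 6 therefore bounds the sum of $g$ over step 3 of an epoch by $\widetilde O(\widehat HM/\varepsilon+\tau)$.

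Step 3 begins before time $N$ only if $\widehat HM/\varepsilon^2\le N$. In that case $\widehat HM/\varepsilon\le\sqrt{\widehat HMN}$. Up to time $N$, step 2 contributes at most
$$C\varepsilon\min\{N,\lceil\widehat HM/\varepsilon^2\rceil\}+CS\iota\le C\sqrt{\widehat HMN}+CS\iota .$$

By (2) and Lemma 4(a), $b^*\le\frac32g+u-Pu$ for some $u$ of span at most $S$. Lemma 5(b) gives $\sum b^*\le3\sum g+CS\iota$ within each epoch. Each initialization takes $\widetilde O(\tau)$ steps, and $b^*\le2H$. More precisely, the preliminary stage and each initialization take $\widetilde O(D_Y^3Y^2A)$ steps, so each contributes $\widetilde O(\tau)$ to $\sum b^*$. There are at most $\iota^4$ epochs, and (8) yields

$$\sum_{t\le N}b^*(y_t,a_t)=\widetilde O(\sqrt{H\Phi N}+\tau).$$

It remains to use the decomposition

$$Reg_N=\sum_{t\le N}b^*(y_t,a_t)+\sum_{t\le N}\big(Ph^*(y_t,a_t)-h^*(y_t)\big)+\sum_{t\le N}\big(r(y_t,a_t)-r_t\big).$$

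Since $0\le1+h^*-Ph^*$, Lemma 5(b) with $S'=H$ gives $\sum\mathrm{Var}_Ph^*\le16H(N+17H\iota)$. Telescoping and Freedman's inequality bound the second sum by $C(\sqrt{HN\iota}+H\iota)$. Azuma's inequality bounds the third by $C\sqrt{N\iota}$. □

**Proof of Corollary 1.** Spend the first $\lfloor\sqrt N\rfloor$ steps on the doubling scheme of the preliminary stage, ignoring its stopping rule. Measure the distance between two contexts by the largest, over actions, total variation distance between their empirical rows.

Suppose that for some $n$ there are $X$ contexts at pairwise distance greater than $4\varrho_n$. They represent all the hidden states. Every context is within $2\varrho_n$ of its own representative and of no other, so the mapping is identified. In this case, run the algorithm on the hidden MDP, for regret $\widetilde O(\sqrt{HXAN}+\tau)$.

Otherwise, run it on the contexts. Identification occurs once $\varrho_n<\sigma/6$, so in this case $\sqrt N=\widetilde O(D_Y^{3/2}Y^2A/\sigma^2)$. Substitute this in Theorem 1 and use $\Phi\le YA$. □

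### G Proof of Theorem 2

Put $\ell=H/2$. A *hub* is a set of contexts, and entering it draws one of them uniformly. Each hub has two further hidden states, $+$ and $-$, with rewards $1$ and $0$. Under every action, they return to their hub with probability $1/\ell$ and otherwise stay.

A *gamble* at a hub context has reward $\frac12$. It leads to $+$ with probability $\frac12+\theta(y,a)$, and otherwise to $-$. Let $h_0=\pm\ell/2$ at $\pm$, and $h_0=0$ on hubs. Then $r+Ph_0-h_0$ equals $\frac12+\ell\theta$ at gambles and $\frac12$ at $\pm$.

In both families below, $|\theta|\le\Delta\le1/(4D)$ once $C_1$ is large. We use throughout that $\mathbb E\,Reg_N\ge\mathbb E\sum_{t\le N}b^*(y_t,a_t)-H$.

**First family.** Take $k=\lfloor(X-1)/3\rfloor$ hubs, each with $m=\min\{\lfloor\ell\rfloor,\lfloor Y/k\rfloor-2\}$ contexts. One state $+$ also emits all the unused contexts. From hub $i$, three actions of reward $\frac12$ lead to hubs $i$, $2i$ and $2i+1$ modulo $k$. Set $\theta=0$ for these actions and at $\pm$.

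The other actions are gambles. They form $J=km(A-3)\ge A\min(Y,HX)/C$ pairs. Let $\Delta=\sqrt{HJ/N}$. In the null instance, all gambles have $\theta=-\Delta$. In an alternative, one pair $(y^*,a^*)$ has $\theta=\Delta$, and $y^*$ is a hidden state of its own.

There are at most $3k+1\le X$ hidden states. The diameter is at most $\ell+\log_2X+4H\le D/2$. For any optimal bias, $u=h^*-h_0$ is a function of the hidden state and satisfies $u\ge-2\ell\Delta+Pu$. Lemma 4(a) gives $\mathrm{sp}(h^*)\le\ell+\ell\Delta D<H$.

Since $b^*\ge0$, every stopping time $T\le N$ satisfies

$$\mathbb E\,Reg_N\ge\mathbb E\sum_{t\le T}\big(\eta^*-\tfrac12-\ell\theta(y_t,a_t)\big)-2H.\tag{9}$$

The null instance has $\eta^*=\frac12$. If its expected number of gambles is at least $J/(200\Delta^2)$, then (9) gives regret at least $\sqrt{HJN}/400-2H$.

Otherwise, some gamble pair has expected count at most $1/(200\Delta^2)$. Take the alternative for that pair. Each play of it contributes divergence at most $16\Delta^2$. By Pinsker's inequality, the two trajectory laws are within total variation $0.2$.

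Let $n_0=\lceil1/(20\Delta^2)\rceil\le1/(10\Delta^2)$. By Markov's inequality, the pair is played fewer than $n_0$ times with probability at least $0.9$ under the null, and hence at least $0.7$ under the alternative.

In the alternative, waiting for $y^*$ and then gambling shows that $\eta^*-\frac12\ge\ell\Delta/(m+\ell)\ge\Delta/2$. Apply (9), stopping at the $n_0$-th play or at time $N$. The regret is at least
$$0.35N\Delta-\ell\Delta n_0-2H\ge0.3\sqrt{HJN}-2H .$$
In both cases the regret is of order at least $\sqrt{HNA\min(Y,HX)}$.

**Second family.** Take one hub with $Y'=Y-2$ contexts, and start by entering it. One action has reward zero and re-enters the hub. All other actions are gambles. Let
$$k=\min\{X-2,\ A-1,\ \lfloor Y'/2\rfloor,\ \lfloor D/16\rfloor\}\ge2 .$$

Label each hub context with one of $k$ fixed gambles. The labels of $\lfloor Y'/2\rfloor$ contexts are independent and uniform. The other labels are fixed and as evenly distributed as possible. Set $\theta(y,a)=\Delta$ if $a$ is the label of $y$, and $\theta(y,a)=0$ otherwise, where
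$$n=\lfloor N/(4HY)\rfloor,\qquad\Delta=\tfrac18\sqrt{k/n}.$$

The hidden states are the label classes and $\pm$. Each class has at least a fraction $1/(4k)$ of the hub. So the diameter is at most $\ell+\max(4k,4H)\le D/2$.

The optimality equation gives $\eta^*=\frac12+\ell\Delta/(\ell+1)$. It forces $h^*$ to be constant on the hub, with $\mathrm{sp}(h^*)=\ell$. Every action at a hub context other than its label has $b^*\ge\ell\Delta$.

Draw in advance the contexts of successive hub visits. Draw also a geometric sojourn time for each visit, to be used if the agent gambles. Fix a randomly labeled $y$. Even if every sojourn is used, the time needed for $n$ visits to $y$ has mean at most $nY'(\ell+1)\le N/4$. So with probability at least $3/4$, these draws guarantee $n$ visits by time $N$.

Condition on such draws and on the other labels. Let $\mathbb P_j$ be the law with label $j$ at $y$, and let $\mathbb P_0$ be the law with $\theta(y,\cdot)=0$. Up to the $n$-th visit, $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\Delta^2n$. By Pinsker's and Jensen's inequalities, at each of these visits the agent plays the label with probability at most
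$$1/k+\sqrt{2\Delta^2n/k}\le3/4 .$$
At least $Y/4$ contexts are randomly labeled. So the regret, averaged over labels, is at least
$$\tfrac3{64}\ell\Delta Yn-H\ge\sqrt{HNY\min(X,A,D)}/C .$$

**Combining the families.** If $Y\le HX$ or $A\le\min(X,D)$, then one of $A\min(Y,HX)$ and $Y\min(X,A,D)$ equals $YA$. Otherwise their sum is $HXA+Y\min(X,D)$. In all cases the larger is at least $\Phi/2$.

**Ergodicity and invertibility.** In each of these finitely many instances, replace every hidden transition matrix $T_a$ by $(1-t)T_a+tB$, where $B$ is a positive invertible stochastic matrix. The determinant is a polynomial in $t$ that is nonzero at $t=1$. So for all small $t>0$ the matrices are positive and invertible, and every policy is ergodic.

For small $t$, the diameter is at most $D$ by Lemma 4(a). Normalized optimal biases are therefore bounded. Their limit points as $t\to0$ solve the unperturbed optimality equation, all of whose solutions have span less than $H$. So the span is at most $H$ for small $t$.

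The gain changes by at most $tH$, and the law of the first $N$ steps converges. The expected regret therefore converges, and the lower bound persists for small $t>0$. □
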